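\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\ue}{\underline{\epsilon}}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Entropy Power at Stopping Times and the $\epsilon$-Capacity Region of Scalar Quasi-Static Fading Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the $\epsilon$-capacity region of the $K$-user scalar quasi-static fading Gaussian broadcast channel (BC). The fading gains have densities and are known only to the decoders, every codeword obeys a power constraint, and each user has its own bound on the average error probability. At given positive rates, the attainable error vectors form the convex hull of the outage vectors of the dirty paper coding (DPC) scheme of Zhang, Kotagiri, and Laneman. Under a smoothness condition met by Rayleigh, Rician, and Nakagami fading, this description is accurate at blocklength $n$ to within $O(\log n/n)$, in both achievability and converse. The convex hull can be much larger than the DPC set. For identical Rayleigh users with a common rate $R$ and a common error target tending to zero, it reduces the required power by the factor $K\tanh(R/4)/\tanh(KR/4)$. The converse rests on a form of the entropy power inequality that holds at random noise levels.
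\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}

We study the quasi-static fading broadcast channel (BC)
\begin{equation}
\label{eqn:bc}
Y_k=\sqrt{A_k}\,X+Z_k,\qquad k=1,\ldots,K,
\end{equation}
where $X\in\mathbb{C}^n$ and $Z_k\sim\mathcal{CN}(0,I_n)$. The gain $A_k>0$ is fixed during the block, has a probability density function (PDF), and is revealed to decoder $k$ only. For each $k$, the gain, the noise, and the messages are independent. Logarithms are natural.

Let $\bR\in(0,\infty)^K$. An $(n,\bR)$ code carries independent messages $M=(M_1,\ldots,M_K)$, with $M_k$ uniform on $N_k\geq e^{nR_k}$ values. Its encoder maps each value of $M$ to a codeword with $\|X\|^2\leq n\rho$, and decoder $k$ forms an estimate $\hat M_k(Y_k,A_k)$. A target vector $\ue=(\epsilon_1,\ldots,\epsilon_K)$ can be imposed in two ways:
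\begin{itemize}
\item {\it Fixed outage sets:} the error probability of decoder $k$ must vanish as $n\to\infty$ for all gains outside a fixed set of probability at most $\epsilon_k$.
\item {\it Error probabilities:} $\Pr[\hat M_k\neq M_k]\leq\epsilon_k$, where the probability is over messages, fading, and noise.
\end{itemize}
We adopt the second criterion, which bounds the fraction of blocks that each user loses. Let $\cE_n(\bR)$ be the set of $\ue\in\mathbb{R}^K$ that some $(n,\bR)$ code meets. We call $\bR$ {\it $\ue$-achievable} if $\ue$ is the limit of a sequence $\ue^{(n)}\in\cE_n(\bR)$. The closure of the set of such $\bR$ is the $\ue$-capacity region of the mixed channel (\ref{eqn:bc}); see \cite{han}.

It is convenient to work with the noise level $1/A_k$. For $u\geq0$ and $\bu\in[0,\infty)^K$ define
\begin{equation}
\label{eqn:P}
\phi_k(u):=\Pr[1/A_k>u],\qquad
P_\bR(\bu):=\int_0^\infty\Big[\exp\Big(\sum_{k:\,u_k>s}R_k\Big)-1\Big]ds .
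\end{equation}
Each $\phi_k$ is continuous and nonincreasing, with $\phi_k(0)=1$. When $u_1\leq\cdots\leq u_K$,
\begin{equation}
\label{eqn:P-sorted}
P_\bR(\bu)=\sum_{k=1}^K(e^{R_k}-1)\,e^{R_{k+1}+\cdots+R_K}\,u_k ,
\end{equation}
which is the least power that supports $\bR$ on a BC without fading and with noise levels $\bu$ \cite{bergmans}. We call $\bu$ {\it feasible} if $P_\bR(\bu)\leq\rho$. In this notation, the dirty paper coding (DPC) result of Zhang, Kotagiri, and Laneman \cite[Proposition 1]{zkl07} says that every outage vector in
\[
\cD(\bR):=\{\ue:\ \text{for some feasible }\bu,\ \epsilon_k\geq\phi_k(u_k)\text{ for all }k\}
\]
is attainable. They conjectured that this is optimal, and with fixed outage sets it is \cite{zkl09}.

We show that under the second criterion the exact answer is the convex hull
\[
\cE(\bR):=\mathrm{conv}\,\cD(\bR).
\]
This set is closed, being the sum of a compact set and the nonnegative orthant. A vector $\ue$ belongs to it if and only if some almost surely feasible random vector $\bu$ has $\E[\phi_k(u_k)]\leq\epsilon_k$ for all $k$. Our finer statements use two conditions, both of which hold for Rayleigh, Rician, and Nakagami fading:
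\begin{itemize}
\item[(S)] each $1/A_k$ has a PDF that is Lipschitz on every bounded subinterval of $[0,\infty)$;
\item[(P)] each $1/A_k$ has a PDF that is continuous and positive on $(0,\infty)$.
\end{itemize}

The main result, Theorem \ref{thm:main}, states that $\cE_n(\bR)$ converges to $\cE(\bR)$, and that under (S) the two sets are within $O(\log n/n)$ of each other. Under (S) and (P), the optimal rates along any positive direction converge at the same speed, so the channel has zero dispersion (Corollary \ref{cor:rate}). Under (P), the DPC region is strictly suboptimal at every power whenever two users have the same outage quantile (Proposition \ref{prop:gain}). Thus \cite[Conjecture 1]{zkl07} is false if it is read as a statement about the $\ue$-capacity region.

That the convex hull is asymptotically attainable is easy to see, since the encoder can alternate between DPC designs. The work lies in the converse and in the remainder term. Section \ref{sec:epi} develops the tool for the converse, and Section \ref{sec:dpc} analyzes DPC at finite blocklength. Section \ref{sec:bc} reviews earlier work and proves the results for the BC.

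%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Entropy Power at Stopping Times}
\label{sec:epi}

\subsection{Some Preliminaries}

Write $R(\cS):=\sum_{k\in\cS}R_k$ and $M_\cS:=(M_k)_{k\in\cS}$, and put
\[
r:=\min_k\,(e^{R_k}-1),\qquad \Lambda:=e^{R_1+\cdots+R_K},\qquad \delta:=\sqrt{(\log n)/n}.
\]
The function $P_\bR$ is homogeneous of degree one. Raising one coordinate at a time in (\ref{eqn:P}) shows that
\begin{equation}
\label{eqn:slope}
r\|\bu'-\bu\|_1\leq P_\bR(\bu')-P_\bR(\bu)\leq\Lambda\|\bu'-\bu\|_1\qquad\text{whenever }\bu'\geq\bu .
\end{equation}
In particular, a feasible vector has all coordinates at most $\rho/r$.

We take $n$ large throughout. Up to the end of the proof of Theorem \ref{thm:main}, the constants $C$ and the bounds implied by $O(\cdot)$ and $o(\cdot)$ depend only on $K$, $\rho$, the fading laws, and a compact subset of $(0,\infty)^K$ that contains $\bR$.

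We need two standard inequalities.

{\it (1) Entropy power inequality (EPI):} Let $V\in\mathbb{C}^n$ have a bounded density and finite second moment, let $U$ take finitely many values, and let $W\sim\mathcal{CN}(0,\Delta I_n)$ be independent of $(U,V)$. Then
\begin{equation}
\label{eqn:epi}
e^{h(V+W|U)/n}\geq e^{h(V|U)/n}+\pi e\Delta .
\end{equation}
This is the conditional form used by Bergmans \cite{bergmans}.

{\it (2) Gaussian concentration} \cite[Theorem 5.6]{blm}: If $F$ is a $\lambda$-Lipschitz function of a standard real Gaussian vector, then for $t\geq0$ and either sign,
\begin{equation}
\label{eqn:conc}
\Pr[\pm(F-\E F)\geq t]\leq e^{-t^2/(2\lambda^2)} .
\end{equation}

For the rest of this section fix an $(n,\bR)$ code. We place all noise levels on one probability space. Let $(W_u)_{u\geq0}$ be a Brownian motion in $\mathbb{C}^n$, independent of $M$, with $W_u\sim\mathcal{CN}(0,uI_n)$, and set
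\[
V_u:=X+W_u .
\]
Given $1/A_k=u$, the pair $(M,Y_k/\sqrt{A_k})$ has the law of $(M,V_u)$. Stopping times refer to the filtration generated by $M$ and $(W_s)_{s\leq u}$. They will take values in the grid
\[
\cG:=\{\Delta,2\Delta,\ldots,J\Delta\},\qquad \Delta:=n^{-2},\qquad J\Delta=b:=\lceil\rho/r\rceil+1 .
\]
For a nonempty set $\cC$ of message tuples, let $\beta:=\Pr[M\in\cC]$, and let $\Pr_\cC$ and $\E_\cC$ denote probability and expectation given $M\in\cC$.

\subsection{The Stopped Inequality}

Suppose that $M_k$ can still be guessed well at a random noise level $\sigma_k$. The first lemma says that the power bound of the BC without fading then holds on average, with no loss of order $n^{-1/2}$.

\begin{lem}
\label{lem:epi}
Let $\us=(\sigma_1,\ldots,\sigma_K)$ be $\cG$-valued stopping times. For $u\in\cG$ and $y\in\mathbb{C}^n$, let $Q_k(\cdot|u,y)$ be a positive probability mass function on the values of $M_k$, measurable in $y$. Put
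\[
\zeta_k:=\big[nR_k-\log\big(N_k\,Q_k(M_k|\sigma_k,V_{\sigma_k})\big)\big]^+ .
\]
Then for every $\cC$,
\begin{equation}
\label{eqn:stopped}
\E_\cC[P_\bR(\us)]\leq\rho+\frac{\Lambda}{n}\Big(\sum_{k}\E_\cC[\sigma_k\zeta_k]+bK\log\frac1\beta+bK(K+1)\log J\Big).
\end{equation}
\end{lem}

{\it Proof:} All expectations and entropies in this proof are taken under $\Pr_\cC$. For $0\leq j\leq J$ let
\[
\Theta_j:=\big(\min\{\sigma_k,(j+1)\Delta\}\big)_{k\leq K},\qquad
\cS_j:=\{k:\sigma_k>j\Delta\},\qquad
w_j:=\Delta\sum_{i=0}^{j-1}e^{R(\cS_i)} .
\]
The history $\Theta_j$ records which users have stopped by level $j\Delta$, and when. It is determined by $M$ and $(W_s)_{s\leq j\Delta}$, and it determines $\Theta_{j-1}$ and $\cS_j$. Also $\Theta_0$ is constant and $\Theta_J=\us$. The weight $w_j$ is a function of $\Theta_{j-1}$, and
\[
w_j\leq\Lambda j\Delta,\qquad w_J=P_\bR(\us)+b .
\]
For $1\leq j\leq J$ define
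\begin{align*}
g_j^-&:=\tfrac1n h(V_{j\Delta}\,|\,M_{\cS_{j-1}},\Theta_{j-1}=\theta')+R(\cS_{j-1})-\log\pi e,\\
\tilde g_j&:=\tfrac1n h(V_{j\Delta}\,|\,M_{\cS_{j-1}},\Theta_j=\theta)+R(\cS_{j-1})-\log\pi e,\\
g_j&:=\tfrac1n h(V_{j\Delta}\,|\,M_{\cS_j},\Theta_j=\theta)+R(\cS_j)-\log\pi e,
\end{align*}
and regard these as random variables by evaluating them at $\theta'=\Theta_{j-1}$ and $\theta=\Theta_j$. They are finite, because given any event of positive probability $V_{j\Delta}$ has a bounded density and finite second moment. We follow the quantities
\[
D_j^-:=w_j(g_j^--\log w_j),\qquad D_j:=w_j(g_j-\log w_j).
\]
At the start $e^{g_1^-}=\Lambda\Delta=w_1$, so $D_1^-=0$.

{\it Adding noise.} The increment $W_{(j+1)\Delta}-W_{j\Delta}$ is independent of $(M,\Theta_j,V_{j\Delta})$. Applying (\ref{eqn:epi}) given $\Theta_j=\theta$ yields $e^{g_{j+1}^-}\geq e^{g_j}+w_{j+1}-w_j$. With $a=w_j/w_{j+1}$, concavity of the logarithm gives
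\[
g_{j+1}^--\log w_{j+1}\geq\log\Big(a\,\frac{e^{g_j}}{w_j}+1-a\Big)\geq a\,(g_j-\log w_j).
\]
Hence $D_{j+1}^-\geq D_j$ for $1\leq j<J$, and so
\begin{equation}
\label{eqn:telescope}
-\E[D_J]\leq\sum_{j=1}^J\E[w_j(g_j^--\tilde g_j)]+\sum_{j=1}^J\E[w_j(\tilde g_j-g_j)] .
\end{equation}

{\it Updating the history.} Given $\Theta_{j-1}=\theta'$, the weight $w_j$ is constant, and the mean of $n(g_j^--\tilde g_j)$ is
\[
I(V_{j\Delta};\Theta_j\,|\,M_{\cS_{j-1}},\Theta_{j-1}=\theta')\leq H(\Theta_j\,|\,\Theta_{j-1}=\theta').
\]
By the chain rule, the first sum in (\ref{eqn:telescope}) is at most $\Lambda bH(\us)/n$.

{\it Removing the stopped users.} Condition on $\Theta_j=\theta$, an event of probability $\mu_j(\theta)>0$, and let $\cT:=\cS_{j-1}\setminus\cS_j=\{k:\sigma_k=j\Delta\}$. Then
\[
n(\tilde g_j-g_j)=nR(\cT)-H(M_\cT|M_{\cS_j},\Theta_j=\theta)+H(M_\cT|V_{j\Delta},M_{\cS_j},\Theta_j=\theta).
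\]
No message tuple has conditional probability above $(\beta\mu_j(\theta)\prod_kN_k)^{-1}$, and the messages outside $\cT$ contribute at most $\sum_{k\notin\cT}\log N_k$ to the entropy of $M$. Therefore
\[
H(M_\cT|M_{\cS_j},\Theta_j=\theta)\geq\sum_{k\in\cT}\log N_k-\log\frac1{\beta\mu_j(\theta)} .
\]
The remaining entropy is at most the cross entropy $\sum_{k\in\cT}\E[-\log Q_k(M_k|j\Delta,V_{j\Delta})\,|\,\Theta_j=\theta]$. It follows that
\[
n(\tilde g_j-g_j)\leq\sum_{k\in\cT}\Big(\E[\zeta_k|\Theta_j=\theta]+\log\frac1{\beta\mu_j(\theta)}\Big),
\]
where both sides vanish if $\cT$ is empty. Each user belongs to $\cT$ for exactly one $j$, and for that $j$ we have $w_j\leq\Lambda\sigma_k\leq\Lambda b$. Moreover $\mu_j(\Theta_j)\geq\mu_J(\Theta_J)$. So the second sum in (\ref{eqn:telescope}) is at most
\[
\frac\Lambda n\Big(\sum_k\E[\sigma_k\zeta_k]+bK\log\frac1\beta+bKH(\us)\Big).
\]

{\it The last level.} The set $\cS_J$ is empty, so the Gaussian maximum entropy bound gives $e^{g_J}\leq\E[\|V_b\|^2|\Theta_J]/n$. Since $\cC$ concerns only the messages, $\E\|V_b\|^2\leq n(\rho+b)$. Using $\log x\leq x-1$,
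\[
\E[D_J]\leq\E[e^{g_J}-w_J]\leq\rho-\E[P_\bR(\us)] .
\]
Combining this with (\ref{eqn:telescope}) and $H(\us)\leq K\log J$ proves (\ref{eqn:stopped}). \eop

\subsection{Failure Levels}

We now apply Lemma \ref{lem:epi} to the levels at which the messages cease to be decodable. Let
\[
Q_k^*(i|u,y):=\Pr[M_k=i\,|\,V_u=y],\qquad \ell_k(u):=-\log Q_k^*(M_k|u,V_u),
\]
where the posterior is computed without conditioning on $\cC$. The gradient of $\log Q_k^*(i|u,y)$ in $y\in\mathbb{R}^{2n}$ equals $\frac2u\big(\E[X|V_u=y,M_k=i]-\E[X|V_u=y]\big)$. By the power constraint,
\begin{equation}
\label{eqn:lip}
\|\nabla_y\log Q_k^*(i|u,y)\|\leq4\sqrt{n\rho}/u .
\end{equation}
With $L:=\log(nJ)$ and the convention $\min\emptyset=b$, define
\[
\tau_k:=\min\{u\in\cG:\ell_k(u)>L\},\qquad
v_k(m):=\min\{u\in\cG:\Pr[\ell_k(u)\leq L\,|\,M=m]<1/n\},
\]
and write $v_k:=v_k(M)$. If $\tau_k>v_k$, then $v_k<b$ and $\ell_k(v_k)\leq L$. Hence
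\begin{equation}
\label{eqn:late}
\Pr[\tau_k>v_k]\leq1/n .
\end{equation}
For an arbitrary code, $\tau_k$ need not be close to $v_k$. We therefore clip it to a short window:
\[
T_k:=\max\big\{v_k-\gamma,\ \min\{\tau_k,v_k\}\big\},\qquad \gamma:=16\Lambda\sqrt{\rho b}\;\delta/r .
\]

\begin{lem}
\label{lem:clip}
For every $\cC$, the vector $\mathbf{T}=(T_1,\ldots,T_K)$ satisfies
\[
\E_\cC[P_\bR(\mathbf{T})]\leq\rho+\frac Cn\log\frac n\beta .
\]
\end{lem}

{\it Proof:} Let $B_k:=\{\tau_k<v_k-\gamma\}$. Put $\sigma_k:=v_k$ on $B_k$, and $\sigma_k:=\min\{\tau_k,v_k\}$ otherwise. This is a stopping time, because
\[
\{\sigma_k\leq u\}=\{v_k\leq u\}\cup\{v_k-\gamma\leq\tau_k\leq u\}.
\]
Since $T_k=\sigma_k-\gamma1_{B_k}>0$, (\ref{eqn:slope}) gives
\begin{equation}
\label{eqn:refund}
\E_\cC[P_\bR(\mathbf{T})]\leq\E_\cC[P_\bR(\us)]-r\gamma\sum_k\Pr\nolimits_\cC[B_k] .
\end{equation}

In Lemma \ref{lem:epi}, take $Q_k(\cdot|\Delta,y)$ uniform, and take $Q_k(\cdot|u,y)=Q_k^*(\cdot|u-\Delta,y)$ for $u\geq2\Delta$. If $\sigma_k=\Delta$, then $\sigma_k\zeta_k=R_k/n$. Otherwise $\sigma_k\leq2(\sigma_k-\Delta)$, so $N_k\geq e^{nR_k}$ and (\ref{eqn:lip}) give
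\begin{equation}
\label{eqn:cost}
\sigma_k\zeta_k\leq\sigma_k\,\ell_k(\sigma_k-\Delta)+8\sqrt{n\rho}\,\Omega,\qquad
\Omega:=\max_{j\leq J}\|W_{j\Delta}-W_{(j-1)\Delta}\| .
\end{equation}
The variable $\Omega$ is independent of $M$, and $\E[e^{\Omega^2/(2\Delta)}]\leq J2^n$. By Jensen's inequality $\E[\Omega^2]=O(1/n)$, so the last term in (\ref{eqn:cost}) has mean $O(1)$.

Outside $B_k$ we have $\sigma_k\leq\tau_k$, so the first term on the right of (\ref{eqn:cost}) is at most $bL$.

On $B_k$ we have $\sigma_k=v_k\geq2\Delta$. Fix any $m$ with $v_k(m)\geq2\Delta$, put $u:=v_k(m)-\Delta$, and condition on $M=m$ alone. By (\ref{eqn:lip}), $\ell_k(u)$ is a $\lambda$-Lipschitz function of a standard Gaussian vector in $\mathbb{R}^{2n}$, with $\lambda=\sqrt{8n\rho/u}$. By the definition of $v_k$, it is at most $L$ with probability at least $1/n$. The lower tail in (\ref{eqn:conc}) then bounds its mean by $L+\lambda\sqrt{2\log n}$. Integrating the upper tail, we find that
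\[
\xi:=\big[\ell_k(u)-L-2\lambda\sqrt{2\log n}\,\big]^+
\]
has mean at most $\lambda/n$. Now $v_k\lambda\leq2u\lambda\leq\sqrt{32n\rho b}$. So $v_k\xi$ has mean $O(1)$, and on $B_k$,
\[
\sigma_k\,\ell_k(\sigma_k-\Delta)\leq bL+16\sqrt{\rho b}\;n\delta+v_k\xi .
\]

Averaging over $m\in\cC$ and collecting the cases,
\[
\E_\cC[\sigma_k\zeta_k]\leq C\log n+16\sqrt{\rho b}\;n\delta\,\Pr\nolimits_\cC[B_k].
\]
In (\ref{eqn:stopped}), the last terms contribute $r\gamma\sum_k\Pr_\cC[B_k]$ in total. This is exactly the amount subtracted in (\ref{eqn:refund}), and the lemma follows. \eop

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{DPC at Finite Blocklength}
\label{sec:dpc}

We use Costa's precoding \cite{costa} with the coefficient $\alpha_k:=1-e^{-R_k}$ found in \cite{zkl07}. The construction follows the lattice scheme of Erez, Shamai, and Zamir \cite{esz}, with Poisson point processes in place of lattice cosets; see \cite{la} for Poisson codebooks in coding with side information.

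Let $N_k:=\lceil e^{nR_k}\rceil$. Fix $\bu$ with $P_\bR(\bu)=\rho$, and number the users so that $u_1\leq\cdots\leq u_K$. Define layer powers by $q_0:=0$ and
\[
p_k:=(e^{R_k}-1)(q_{k-1}+u_k),\qquad q_k:=q_{k-1}+p_k .
\]
Induction gives $q_k\leq(e^{R_1+\cdots+R_k}-1)u_k\leq\Lambda u_k$, and $q_K=\rho$ by (\ref{eqn:P-sorted}).

{\it Codebook.} For each $k$ with $u_k>0$ and each value $i$ of $M_k$, draw an independent homogeneous Poisson process $\Pi_{k,i}$ in $\mathbb{C}^n$. Its intensity is such that a ball of radius $\sqrt{np_k}$ contains one point on average.

{\it Encoding.} To send $m$, proceed for $k=K,\ldots,1$. Let $S_k:=\sum_{j>k}X_j$, let $U_k$ be the point of $\Pi_{k,m_k}$ nearest to $\alpha_kS_k$, and set $X_k:=U_k-\alpha_kS_k$. If $u_k=0$, set $X_k:=0$. Transmit
\[
X:=\frac1{\sqrt c}\sum_kX_k,\qquad c:=\frac1n\Big\lceil\frac1\rho\Big\|\sum_kX_k\Big\|^2\Big\rceil .
\]
Almost surely $c>0$, and then $\|X\|^2\leq n\rho$.

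{\it Hits.} Let $\omega_k:=(n^6N_k)^{-1/n}=1-\alpha_k+O(\delta^2)$. Message $i$ of user $k$ scores a {\it hit} if, for some $c'\in\{1/n,2/n,\ldots,2\}$, the process $\Pi_{k,i}$ has a point within distance $\sqrt{np_k\omega_k}$ of $\alpha_k\sqrt{c'/A_k}\,Y_k$. If $u_k=0$, user $k$ has no hits.

\begin{lem}
\label{lem:dpc}
Averaged over codebook, fading, and noise, the probability that the transmitted message $m_k$ scores no hit is at most $\phi_k(u_k)+o(1)$. Under (S) it is at most $\phi_k(u_k)+O(\delta^2)$. Both bounds are uniform in $\bu$ and $m$.
\end{lem}

{\it Proof:} If $u_k=0$, then $\phi_k(u_k)=1$ and there is nothing to prove. Assume $u_k>0$.

Each $\Pi_{j,m_j}$ is stationary, isotropic, and independent of $X_{j+1},\ldots,X_K$. So $X_1,\ldots,X_K$ are independent and isotropic, and $\|X_j\|^2$ has the law of $np_jE^{1/n}$, where $E$ is exponential with unit mean. For the true value of $c$,
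\begin{equation}
\label{eqn:resid}
U_k-\alpha_k\sqrt{c/A_k}\,Y_k=\Xi-\alpha_k\sqrt{c/A_k}\,Z_k,\qquad
\Xi:=(1-\alpha_k)X_k-\alpha_k\sum_{j<k}X_j .
\end{equation}
Define a vector $z\in\mathbb{R}^4$, independent of $A_k$, by
\[
z_1:=\frac{np_k\omega_k-\|\Xi\|^2}{n\alpha_k^2u_k}-1,\quad
z_2:=\frac{\mathrm{Re}\langle\Xi,Z_k\rangle}{n\alpha_k\sqrt{u_k}},\quad
z_3:=\frac{\|Z_k\|^2}n-1,\quad z_4:=c-1 .
\]

We estimate its first two moments. The variable $E^{1/n}$ has mean $\Gamma(1+1/n)=1+O(1/n)$ and variance $O(1/n)$. For independent isotropic vectors $V,V'\in\mathbb{C}^n$, the product $\mathrm{Re}\langle V,V'\rangle$ has mean zero and variance $\E\|V\|^2\,\E\|V'\|^2/(2n)$. We also have $p_j\leq\Lambda u_k$ for $j\leq k$, $\sum_jp_j=\rho$, and
\[
(1-\alpha_k)p_k-(1-\alpha_k)^2p_k-\alpha_k^2q_{k-1}=\alpha_k^2u_k .
\]
Expanding the squared norms therefore gives, uniformly in $\bu$,
\begin{equation}
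\label{eqn:moments}
\|\E z\|=O(\delta^2),\qquad \E\|z\|^2=O(1/n).
\end{equation}

Put $s:=\sqrt{c/(A_ku_k)}$. The vector in (\ref{eqn:resid}) has norm at most $\sqrt{np_k\omega_k}$ exactly when
\[
(1+z_3)s^2-2z_2s\leq1+z_1 .
\]
Suppose that $\|z\|\leq1/2$. Then $c\leq2$, and the inequality holds if $s$ is at most the positive root $s(z)$ of the corresponding equation. So $m_k$ scores a hit whenever $1/A_k\leq u_k\psi(z)$, where $\psi(z):=s(z)^2/(1+z_4)$ is smooth and $\psi(0)=1$.

The probability of no hit is thus at most $\E[\Phi(z)]$, where $\Phi(z):=\phi_k(u_k\psi(z))$ for $\|z\|\leq1/2$ and $\Phi(z):=1$ otherwise. The first claim follows from (\ref{eqn:moments}), the bound $u_k\leq\rho/r$, and the uniform continuity of $\phi_k$. Under (S), $\nabla\Phi(0)$ is bounded and
\[
\Phi(z)\leq\phi_k(u_k)+\nabla\Phi(0)\cdot z+C\|z\|^2\qquad\text{for all }z\in\mathbb{R}^4 .
\]
Taking expectations and using (\ref{eqn:moments}) proves the second claim. \eop

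%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Application to Quasi-Static Fading BC}
\label{sec:bc}

\subsection{Background Overview}

The closest work is \cite{zkl07} and its journal version \cite{zkl09}. The latter also attains $\cD(\bR)$ by superposition coding, and identifies the resulting rates as the outage capacity region. With fixed outage sets, a code must be reliable at gains arbitrarily close to the outage quantiles, so the converse of \cite{bergmans} applies. This reasoning does not cover codes whose decoding thresholds vary with the messages. Shi, Yang, and Zhu \cite{shi} optimize outage probabilities over a fixed power split and decoding order. Randomizing between strategies to trade one user's outage against another's is an older idea, used by Li and Goldsmith \cite{lg} when the encoder knows the fading. For the $\epsilon$-capacity problem on mixed multiple-access channels, see Han and Yagi \cite{hy}.

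For a single user, Yang, Durisi, Koch, and Polyanskiy \cite{ydkp} proved that under smooth fading the optimal rate is within $O(\log n/n)$ of the outage capacity. We rely on their insight that averaging over the fading cancels centered fluctuations of order $n^{-1/2}$. Wu et al.\ \cite{wu} give an achievability result of this type for two-user superposition coding with a fixed power split.

For the Gaussian BC without fading, Fong and Tan \cite{ft} and Liu, van Handel, and Verd\'u \cite{lhv} proved converses with remainder $O(n^{-1/2})$. Tan \cite{tan} recently found the exact $n^{-1/2}$ term for two users with distinct fixed noise levels, under a joint error criterion. Our converse takes from \cite{ft} the pairing of the EPI with concentration of an information density given the codeword. Paying an entropy cost for conditioning is in the spirit of \cite{tw}. The new step is to stop the EPI at random levels. To our knowledge, for $K\geq2$ neither the $\ue$-capacity region of (\ref{eqn:bc}) nor a converse with remainder $O(\log n/n)$ was known.

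\subsection{General $K$-User Case}

Let $\one:=(1,\ldots,1)$.

\begin{thm}
\label{thm:main}
Consider the BC (\ref{eqn:bc}), in which every $A_k$ has a PDF, and let $\bR\in(0,\infty)^K$. There is a sequence $\kappa_n\to0$ such that
\begin{equation}
\label{eqn:main}
\cE(\bR)+\kappa_n\one\subseteq\cE_n(\bR)\qquad\text{and}\qquad
\cE_n(\bR)+\kappa_n\one\subseteq\cE(\bR).
\end{equation}
In particular, $\bR$ is $\ue$-achievable if and only if $\ue\in\mathrm{conv}\,\cD(\bR)$. Under (S) one can take $\kappa_n=O(\log n/n)$. In both cases one sequence serves for all $\bR$ in a given compact subset of $(0,\infty)^K$.
\end{thm}

The theorem needs no ordering of the users and no separation between their thresholds. In terms of rates it takes the following form.

\begin{cor}
\label{cor:rate}
Assume (S) and (P). Fix $\ue\in(0,1)^K$ and a direction $\bd\in(0,\infty)^K$, and let
\[
s_n:=\sup\{s>0:\ue\in\cE_n(s\bd)\},\qquad s^*:=\sup\{s>0:\ue\in\cE(s\bd)\}.
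\]
Then $0<s^*<\infty$ and $s_n=s^*+O(\log n/n)$.
\end{cor}

{\it Proof of Theorem \ref{thm:main}, converse part:} Fix a code that meets $\ue$, and use the notation of Section \ref{sec:epi}.

We first relate errors to failure levels. Fix $u>0$, and let $\hat M$ be the output of decoder $k$ when $A_k=1/u$ and $Y_k=V_u/\sqrt u$. For $s\in\cG$ with $s\leq u$, the chain $M\to V_s\to\hat M$ is Markov. Hence
\[
\Pr[\hat M=M_k,\ \ell_k(s)>L]=\E\big[Q_k^*(\hat M|s,V_s)\,1\{Q_k^*(\hat M|s,V_s)<e^{-L}\}\big]\leq e^{-L}.
\]
Since $Je^{-L}=1/n$, a union bound over $s$ gives $\Pr[\hat M\neq M_k]\geq\Pr[\tau_k<\min\{u,b\}]-1/n$. Averaging over the law of $1/A_k$, we obtain
\begin{equation}
\label{eqn:err}
\epsilon_k\geq\E\big[\phi_k(\tau_k)1\{\tau_k<b\}\big]-1/n .
\end{equation}

Next, partition the message tuples into cells according to the value of $\mathbf{v}=(v_1,\ldots,v_K)$. There are at most $J^K$ cells. Call a cell {\it heavy} if its probability is at least $1/(nJ^K)$, and {\it light} otherwise. The light cells have total probability at most $1/n$. For a heavy cell $\cC$, Lemma \ref{lem:clip}, (\ref{eqn:slope}), and $v_k-\gamma\leq T_k\leq v_k$ give
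\begin{equation}
\label{eqn:heavy}
\E_\cC[P_\bR(\mathbf{T})]\leq\rho+C\delta^2,\qquad P_\bR(\mathbf{v})\leq\rho+C\delta .
\end{equation}
The second bound forces $v_k\leq(\rho+C\delta)/r<b$. So on a heavy cell, $\tau_k\leq v_k$ implies both $\tau_k<b$ and $\tau_k\leq T_k$. From (\ref{eqn:late}) and (\ref{eqn:err}) we conclude that
\begin{equation}
\label{eqn:err2}
\epsilon_k\geq\E[\phi_k(T_k)]-3/n .
\end{equation}

It remains to replace $\mathbf{T}$ by a vector $\tilde{\mathbf{T}}$ that is always feasible. On light cells let $\tilde{\mathbf{T}}:=0$. On heavy cells with $P_\bR(\mathbf{v})\leq\rho$, let $\tilde{\mathbf{T}}:=\mathbf{T}$. On each remaining cell $\cC$, let
\[
\tilde{\mathbf{T}}:=\frac{\mathbf{T}}{1+\eta},\qquad \eta:=\frac{P_\bR(\mathbf{T})}{\rho}-1 ,
\]
which is feasible by homogeneity. On such a cell, $\rho-\Lambda K\gamma\leq P_\bR(\mathbf{T})\leq\rho+C\delta$. Together with (\ref{eqn:heavy}) this gives
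\[
|\eta|\leq C\delta,\qquad \E_\cC[\eta]\leq C\delta^2,\qquad \tilde T_k-T_k=-v_k\eta+O(\delta^2).
\]
By uniform continuity, $\phi_k(\tilde T_k)-\phi_k(T_k)=o(1)$. Under (S), let $f_k=-\phi_k'$ be the PDF of $1/A_k$. Both $T_k$ and $\tilde T_k$ are within $O(\delta)$ of $v_k$, so
\[
\phi_k(\tilde T_k)-\phi_k(T_k)=v_kf_k(v_k)\,\eta+O(\delta^2).
\]
The coefficient $v_kf_k(v_k)$ is nonnegative, bounded, and constant on the cell. The mean of this difference on $\cC$ is therefore at most $C\delta^2$.

Summing over the cells and using (\ref{eqn:err2}), we get $\E[\phi_k(\tilde T_k)]\leq\epsilon_k+\kappa_n$ for all $k$, with $\kappa_n=o(1)$ in general and $\kappa_n=O(\delta^2)$ under (S). This is the second inclusion in (\ref{eqn:main}). \eop

{\it Proof of Theorem \ref{thm:main}, direct part:} Let $\ue\in\cE(\bR)$, and take a feasible random vector $\bu$ with $\E[\phi_k(u_k)]\leq\epsilon_k$ for all $k$. By increasing $\bu$, we may assume that $P_\bR(\bu)=\rho$.

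One deterministic code must meet all $K$ constraints at once. We obtain it by a variant of Ahlswede's elimination technique \cite{ahlswede}. Draw $n^3$ independent copies of $\bu$, each with its own codebook from Section \ref{sec:dpc}. Assign every message tuple $m$ to a copy, independently and uniformly, and encode $m$ with that copy. Decoder $k$ outputs $i$ if $i$ is the only message that scores a hit in any copy. Otherwise its output is arbitrary.

For $i\neq m_k$, the processes $\Pi_{k,i}$ play no part in encoding $m$. Given the copies of $\bu$, they are independent of $(Y_k,A_k)$, and each tested ball contains $\omega_k^n$ of their points on average. So some wrong message scores a hit with probability at most
\[
n^3\cdot2n\cdot N_k\,\omega_k^n=2/n^2 .
\]
By Markov's inequality, the probability of this event for the drawn code is at most $1/n$, except on a set of draws of probability at most $2/n$.

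For the drawn code, let $e_k(m)\in[0,1]$ be the probability that, when $m$ is sent, $m_k$ scores no hit in the copy assigned to $m$. By Lemma \ref{lem:dpc}, its mean is at most $\epsilon_k+o(1)$, and at most $\epsilon_k+O(\delta^2)$ under (S). Given that $m\neq m'$ are assigned to different copies, $e_k(m)$ and $e_k(m')$ are independent and keep their means. Their covariance is thus at most $n^{-3}$, and the average of $e_k(m)$ over $m$ has variance at most $n^{-3}+1/\prod_jN_j\leq2n^{-3}$. By Chebyshev's inequality, this average exceeds its mean by more than $1/n$ with probability at most $2/n$.

For $n>4K$, some draw avoids all $2K$ exceptional events. In that code, user $k$ has error probability at most $\epsilon_k+o(1)$, and at most $\epsilon_k+O(\delta^2)$ under (S). This is the first inclusion in (\ref{eqn:main}). The statement on $\ue$-achievability follows because $\cE(\bR)$ is closed. \eop

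{\it Proof of Corollary \ref{cor:rate}:} Any fixed $\bu$ is feasible for small $s$, so $s^*>0$. Feasible vectors tend to zero uniformly as $s\to\infty$, so $s^*<\infty$. Both $\cE(s\bd)$ and $\cE_n(s\bd)$ shrink as $s$ grows.

We claim that there is $a>0$ such that, for $s\in[s^*/2,2s^*]$, $t\in[0,1/2]$, and $\ue'\leq(\one+\ue)/2$,
\begin{equation}
\label{eqn:trade}
\ue'\in\cE(s\bd)\quad\Longrightarrow\quad\ue'-at\one\in\cE((1-t)s\bd).
\end{equation}
Let the random vector $\bu$ witness the left side. By convexity of the exponential, $P_{(1-t)s\bd}\leq(1-t)P_{s\bd}$. So $(1+t)\bu$ is feasible at the rates $(1-t)s\bd$. Since $\E[1-\phi_k(u_k)]\geq(1-\epsilon_k)/2$, the event $1-\phi_k(u_k)\geq(1-\epsilon_k)/4$ has probability at least $(1-\epsilon_k)/4$. On this event $u_k$ lies in a fixed compact subinterval of $(0,\infty)$. There, by (P), $\phi_k(u_k)-\phi_k((1+t)u_k)$ is at least a positive constant times $t$. The difference is nonnegative elsewhere, and (\ref{eqn:trade}) follows.

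Take $\kappa_n$ from Theorem \ref{thm:main} for the rates $s\bd$ with $s\in[s^*/4,2s^*]$, and put $t:=\kappa_n/a$. If $s^*/2\leq s<s^*$, then (\ref{eqn:trade}) and the first inclusion in (\ref{eqn:main}) give $\ue\in\cE_n((1-t)s\bd)$. If $s^*\leq s\leq2s^*$ and $\ue\in\cE_n(s\bd)$, then the second inclusion and (\ref{eqn:trade}) give $\ue\in\cE((1-t)s\bd)$. Hence $(1-t)s^*\leq s_n\leq s^*/(1-t)$ for large $n$. \eop

\subsection{Comparison with the DPC Region}

Under (P), let $G_k(\epsilon)$ be the $\epsilon$-quantile of $A_k$. Then $\ue\in\cD(\bR)$ exactly when the vector with coordinates $1/G_k(\epsilon_k)$ is feasible. This is the form in which the region appears in \cite{zkl07}.

\begin{prop}
\label{prop:gain}
(a) Assume (P), and let $\ue\in(0,1)^K$ satisfy $G_i(\epsilon_i)=G_j(\epsilon_j)$ for some $i\neq j$. If $\bR\in(0,\infty)^K$ and $\ue\in\cD(\bR)$, then $(1+c)\bR$ is $\ue$-achievable for some $c>0$.

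(b) Let every $A_k$ be exponential with unit mean, and let all users have rate $R>0$ and target $\epsilon$. Let $\rho^{\mathrm{dpc}}$ and $\rho^*$ be the least powers at which $\epsilon\one$ lies in $\cD(R\one)$ and in $\cE(R\one)$, respectively. Then
\begin{equation}
\label{eqn:gain}
\lim_{\epsilon\to0}\frac{\rho^{\mathrm{dpc}}}{\rho^*}=K\,\frac{\tanh(R/4)}{\tanh(KR/4)} .
\end{equation}
\end{prop}

{\it Proof:} (a) Let $u_k:=1/G_k(\epsilon_k)$ and $\rho_0:=P_\bR(\bu)\leq\rho$. Form $\bu^\pm$ by changing $u_i$ to $u_i\pm t$. Put $B:=\exp R(\{k:u_k>u_i\})$ and $B':=\exp R(\{k\neq i:u_k\geq u_i\})$. Since $u_j=u_i$, we have $B'>B$. For small $t>0$, (\ref{eqn:P}) gives $P_\bR(\bu^\pm)=\rho_0(1+ta_\pm)$, where
\[
a_+:=B(e^{R_i}-1)/\rho_0,\qquad a_-:=-B'(e^{R_i}-1)/\rho_0 .
\]
Thus $a:=-(a_++a_-)/4$ is positive. The vectors $\tilde\bu^\pm:=(1-at)\bu^\pm/(1+ta_\pm)$ satisfy $P_\bR(\tilde\bu^\pm)=(1-at)\rho_0<\rho$, and their average is $(1+at)\bu+O(t^2)$. Consequently, for every $k$,
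\[
\tfrac12\phi_k(\tilde u_k^+)+\tfrac12\phi_k(\tilde u_k^-)=\epsilon_k+at\,u_k\phi_k'(u_k)+o(t),
\]
which is below $\epsilon_k$ for small $t$. Fix such a $t$. By continuity, both vectors remain feasible at the rates $(1+c)\bR$ for some $c>0$. Theorem \ref{thm:main} completes the argument.

(b) Here $\phi(u)=1-e^{-1/u}$. Let $c_k:=(e^R-1)e^{(K-k)R}$ be the coefficients in (\ref{eqn:P-sorted}). Then $\rho^{\mathrm{dpc}}=\sum_kc_k/(-\log(1-\epsilon))$.

Next, $\epsilon\one\in\cE(R\one)$ if and only if some feasible $\bu$ has $\sum_k\phi(u_k)\leq K\epsilon$. Indeed, some realization of any witness has this property, and conversely a uniformly random permutation of such a $\bu$ is a witness. The constraint forces $\phi(u_k)\leq K\epsilon$, so $\phi(u_k)=(1+o(1))/u_k$ uniformly as $\epsilon\to0$. For sorted $\bu$, the Cauchy--Schwarz inequality gives
\[
P_{R\one}(\bu)\sum_k\frac1{u_k}\geq\Big(\sum_k\sqrt{c_k}\Big)^2 .
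\]
Equality holds for $u_k\propto c_k^{-1/2}$, which is sorted. Hence $\rho^*\sim(\sum_k\sqrt{c_k})^2/(K\epsilon)$, and the ratio tends to $K\sum_kc_k/(\sum_k\sqrt{c_k})^2$. Summing the two geometric series gives (\ref{eqn:gain}). \eop

{\it Discussion:}

(1) Part (a) covers two or more identically distributed users that satisfy (P) and share a target, at every power and every $\epsilon\in(0,1)$. In this case the DPC region is a simplex and offers nothing over time division. The $\ue$-capacity region is strictly larger, because the users can take turns being treated as the strong user.

(2) The gain does not disappear at small error probabilities. At two bits per user, the limit (\ref{eqn:gain}) is about $1.8$ dB for $K=4$ and $4.3$ dB for $K=8$. It tends to $K$ as $R\to\infty$.

(3) Theorem \ref{thm:main} concerns one transmit antenna and error probabilities averaged over the messages. Under (S) it rules out any term of larger order than $\log n/n$, but it does not determine the coefficient of $\log n/n$.

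%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
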